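# An Axiomatic Characterization of Continuous Thiele's Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner and Meir proposed to aggregate distributions by maximizing $\sum_i f(\pi^i)$, where $\pi^i$ is the overlap between the outcome and agent $i$'s ideal distribution. We show that this form is forced by axioms that mention neither scores nor fairness. Consider an anonymous and neutral single-valued rule, defined for all numbers of agents and alternatives. Suppose it is efficient, reinforcing, independent of clones, and continuous in ballots and population shares. Then it maximizes $\sum_i f(\pi^i)$ for one strictly increasing, strictly concave, possibly non-differentiable $f$. Conversely, every continuous $f$ of this kind has a tie-breaking that satisfies the axioms. Adding proportionality on single-minded profiles characterizes the Nash Product Rule up to tie-breaking. Adding an independence condition instead characterizes constant Inequality Aversion.

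## 1 Introduction

A community has to divide a public resource, such as money or time, among several alternatives. Each member proposes a division, and a rule merges the proposals into one. Wagner and Meir [16] suggested choosing the rule from the class of *Continuous Thiele's Rules* (CTRs), which maximize the sum of a concave function $f$ of the agents' satisfactions. They showed that the curvature of $f$, its *Inequality Aversion*, governs the trade-off between utilitarian welfare, egalitarian welfare and proportional representation.

Their analysis takes the class as given. A planner may ask why she should maximize anything, why the objective should be a sum, and why it should see each ballot only through one number. We answer these questions.

### 1.1 Preference Modeling

We keep the model of [16]. An agent with ideal distribution $p$ has satisfaction $\sum_j\min(p_j,x_j)$ in the outcome $x$. These *overlap* utilities [10] represent the $\ell_1$ preferences that are standard in budget aggregation [7, 9]. Our axioms use them only ordinally, in the sense that replacing satisfaction by a continuous, strictly increasing function of it changes none of the axioms.

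### 1.2 Axiomatic Demands and What They Force

Efficiency, proportionality and strategyproofness are incompatible in this model [4]. We leave incentives aside and ask for two kinds of consistency. *Reinforcement* says that two electorates that separately reach the same decision also reach it together. *Independence of clones* says that splitting a budget line in two, in a proportion on which everyone agrees, does not affect the other lines.

#### 1.2.1 Contribution

Together with efficiency, symmetry and continuity, these two demands characterize the CTRs up to tie-breaking (Proposition 3 and Theorem 4). The class we obtain is slightly larger than that of [16], because the axioms do not make $f$ differentiable. We do not assume that the rule optimizes an objective, or that it treats equally satisfied agents alike.

Among all rules satisfying the axioms, we then show the following.

- The Nash Product Rule is the only one, up to tie-breaking, that is proportional on single-minded profiles. This weak demand therefore implies Average Fair Share on all profiles (Corollary 13).
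- One further independence condition singles out constant Inequality Aversion (Corollary 14).
- The conflict between utilitarian and egalitarian welfare is unavoidable. On some profile with at most $n$ agents, one of the two is only an $O(1/\sqrt n)$ fraction of its optimum (Corollary 15).

### 1.3 Related Work

Reinforcement is the central axiom in Young's characterization of scoring rules [17]. In multi-winner voting, Lackner and Skowron [13] used it to characterize scoring rules that rank committees, and Dong and Lederer [6] to characterize the discrete Thiele rules. Those proofs separate finitely many convex sets of profiles by hyperplanes. We also start from convex sets of profiles, but we face a continuum of ballots and outcomes. The idea of describing convex level sets by linear equations is familiar from property elicitation [14]. The combination of reinforcement with a cloning axiom follows the characterization of maximal lotteries by Brandl, Brandt and Seedig [3].

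The closest results on the Nash rule concern dichotomous preferences, where utilities are linear. As reported in [2], Bogomolnaia, Moulin and Stong [1] single it out among additive welfare maximizers, and a theorem of Guerdjikova and Nehring [11] characterizes it by convexity, continuity, reinforcement and a core condition, among others. Overlap utilities add a difficulty. An agent becomes satiated with one alternative at a time, and a rule could treat the satiated and unsatiated parts of her satisfaction differently. Section 4.4 excludes this possibility.

In our model, Elkind et al. [7] check reinforcement for several rules and characterize the mean, which is inefficient. Freeman et al. [9] and Cembrano et al. [5] study strategyproofness, proportionality and welfare. Wagner and Meir [16] show that the Nash rule is the only proportional CTR. We know of no earlier characterization of the CTRs, or of the Nash rule for overlap utilities, that does not assume the additive form.

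## 2 Preliminaries

Allocations and ballots are points of the simplex $\Delta^m\subset\mathbb R^m$, with $m\ge2$. The unit vectors $e_j$ are the *single-minded* ballots. A vector is *positive* if all its coordinates are positive, and *constant* if they are all equal. For $S\subseteq[m]$ we write $\bar S$ for its complement, $\mathbf 1_S$ for its indicator vector, and $x(S)=\sum_{j\in S}x_j$. The satisfaction of ballot $p$ in allocation $x$ is

$$\pi^p_x=|p\cap x|=\sum_j\min(p_j,x_j)=1-\tfrac12\|p-x\|_1=\min_{\sigma\subseteq[m]}\big(p(\bar\sigma)+x(\sigma)\big).\tag{1}$$

**Definition 1.** A *demand set* of $p$ at $x$ is a minimizer $\sigma$ in (1), that is, a set with $\{j:p_j>x_j\}\subseteq\sigma\subseteq\{j:p_j\ge x_j\}$. The corresponding *state* is $(r,t)=(p(\bar\sigma),x(\sigma))$, so that $\pi^p_x=r+t$. The ballot is *untied* at $x$ if $p_j\ne x_j$ for all $j$. It then has a unique demand set, denoted $\sigma_x(p)$.

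A *fractional profile* is a finite formal sum $\mu=\sum_i a_i[p^i]$ of ballots with real *masses* $a_i\ge0$, not all zero. Terms with equal ballots may be merged or divided. We write $\mu_p$ for the total mass on $p$, and the *support* of $\mu$ consists of the ballots with $\mu_p>0$. An ordinary profile $P=(x^1,\dots,x^n)$ corresponds to $\sum_i[x^i]$.

The *share* of a term is its mass divided by the total mass. We write $\mu_\ell\to\mu$ if all these profiles can be written with one fixed number of terms, such that the ballots and shares of $\mu_\ell$ converge term by term to those of $\mu$.

**Definition 2.** A *split map* is a linear map $K:\Delta^m\to\Delta^{m'}$ that replaces each alternative by one or more *clones*, and divides its amount among them in fixed nonnegative proportions. The clones may be listed in any order, so permutations are split maps.

Every split map satisfies $\pi^{Kp}_{Kx}=\pi^p_x$. We apply split maps to profiles ballot by ballot.

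### 2.1 Aggregation Rules and their Properties

**Definition 3.** An *aggregation rule* $F$ assigns an allocation $F(P)\in\Delta^m$ to every ordinary profile $P\in(\Delta^m)^n$, for all $n\ge1$ and $m\ge2$.

We call the following *the five axioms*.

- *Symmetry* (**SYM**): $F$ is anonymous and neutral.
- *Efficiency* (**EFF**): No allocation gives every agent at least her satisfaction in $F(P)$ and some agent more.
- *Reinforcement* (**REIN**): If $F(P)=F(Q)=x$, then $F(P+Q)=x$.
- *Independence of Clones* (**IC**): Suppose one alternative is replaced by two, and every agent divides her amount for it in the same proportion $\theta:1-\theta$, where $\theta\in[0,1]$. Then the amounts allocated to the other alternatives do not change.
- *Continuity* (**CONT**): If ordinary profiles $P_\ell$ converge to a fractional profile, then the satisfaction in $F(P_\ell)$ of every term with positive limit share converges.

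Thus **CONT** asks that small changes in ballots and population shares have small effects on every non-negligible bloc of agents.

Section 5 also refers to the following properties from [16].

- *Proportionality* (**PROP**): On single-minded profiles, $F$ returns the mean.
- *Average Fair Share* (**AFS**): A group $s$ with $|s|\ge\alpha n$ and $\sum_j\min_{i\in s}x^i_j\ge\alpha$ has average satisfaction at least $\alpha$.
- *Core Stability* (**CS**): No group $s$ can obtain a Pareto improvement for its members with a budget of $|s|/n$.
- *Participation* (**PAR**) and *Strategyproofness* (**SP**): No agent gains by abstaining or by misreporting, respectively.

## 3 Continuous Thiele's Rules

**Definition 4.** Let $\mathcal F$ be the set of continuous functions $f:[0,1]\to[-\infty,\infty)$ that are finite, strictly increasing and strictly concave on $(0,1]$. For $f\in\mathcal F$, let

$$T_f(\mu)=\arg\max_{x\in\Delta^m}\sum_{p:\,\mu_p>0}\mu_p f(\pi^p_x).$$

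A rule $F$ is a *CTR for $f$* if $F(P)\in T_f(P)$ for every ordinary profile $P$. The case $f=\ln$ is the Nash Product Rule.

We write $f'_-$ and $f'_+$ for the one-sided derivatives of $f$.

### 3.1 Optimal Allocations

**Lemma 1.** *All allocations in $T_f(\mu)$ give the same satisfactions to the support of $\mu$. If $\mu_\ell\to\mu$, $x_\ell\in T_f(\mu_\ell)$ and $x_\ell\to x$, then $x\in T_f(\mu)$.*

*Proof.* A positive allocation $y$ gives every ballot satisfaction at least $\min_jy_j$, so the maximum is finite. If two maximizers gave different satisfactions, their midpoint would be better.

For the second claim, normalize all total masses to 1. The objective values of a fixed positive $y$ converge to its value under $\mu$. Since $f$ is continuous and bounded above, the upper limit of the values of $x_\ell$ is at most the value of $x$ under $\mu$. So $x$ is at least as good as every positive $y$, and by continuity as every $y$. ∎

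The next statement is the MRS condition of [16], in a form that allows kinks in $f$.

**Proposition 2 (MRS condition).** *A positive allocation $x$ lies in $T_f(\mu)$ if and only if $\mu$ can be written as $\sum_ia_i[p^i]$ so that $\sum_ia_iw_i\mathbf 1_{\sigma_i}$ is constant. Here $\sigma_i$ is a demand set of $p^i$ at $x$, and $w_i$ is a one-sided derivative of $f$ at $\pi^{p^i}_x$ (the left one if $p^i=x$).*

*Proof.* Extend $f$ beyond 1 with slope $f'_-(1)$. A positive $x$ is optimal exactly when the objective has a constant supergradient at $x$. By (1) and the chain rule, the superdifferential of $x\mapsto f(\pi^p_x)$ is the convex hull of the vectors $w\mathbf 1_\sigma$ described in the statement. Divide the mass of each ballot according to the convex combination used. ∎

In particular, every positive $x=(s,t,1-s-t)$ is optimal for some profile $\sum_{j\le3}a_j[e_j]$. The masses of any such profile are positive and satisfy

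$$a_1f'(s)=a_2f'(t)\quad\text{whenever both derivatives exist.}\tag{2}$$

### 3.2 Axiomatic Properties of CTRs

**Proposition 3.** *For every $f\in\mathcal F$, some CTR for $f$ satisfies the five axioms.*

*Proof.* Let $F(P)$ maximize $H(x)=\sum_i\sum_j\sqrt{x^i_jx_j}$ over the compact convex set $T_f(P)$. Members of $T_f(P)$ are efficient, so they vanish on alternatives that nobody wants. In the remaining coordinates $H$ is strictly concave. Hence $F$ is well defined and satisfies **SYM** and **EFF**. Both objectives are sums over agents, which gives **REIN**. Lemma 1 gives **CONT**.

Now let $K$ be a split map. Take any allocation $y$ for the profile $KP$, and merge the clones to get an allocation for $P$. This lowers no satisfaction, and by Cauchy–Schwarz it does not lower $H$. If $y=Kx$, neither changes. Therefore $F(KP)=KF(P)$, which gives **IC**. ∎

## 4 From the Axioms to Thiele's Rules

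Our main result is the converse.

**Theorem 4.** *Every aggregation rule that satisfies **SYM**, **EFF**, **REIN**, **IC** and **CONT** is a CTR for some $f\in\mathcal F$. The function $f$ is unique up to a positive affine transformation.*

Fix such a rule $F$ for the rest of this section. We first extend it to fractional profiles. We then show that at most allocations it obeys an MRS condition with unknown weights. Next, these weights turn out to depend only on the state $(r,t)$. Finally, a symmetry argument shows that they are slopes of one concave function at $r+t$.

### 4.1 Fractional Electorates

**Lemma 5.** *$F(KP)=KF(P)$ for every split map $K$.*

*Proof.* By neutrality and composition, it suffices to split one alternative $j$ in two. Let $x=F(P)$, and let $\psi(\theta)$ be the amount that the clone with proportion $\theta$ receives. By **IC**, $\psi(\theta)+\psi(1-\theta)=x_j$.

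A three-way split $(\theta_1,\theta_2,\theta_3)$ can be performed by first separating any one of the three clones and then splitting the remainder. By **IC**, the clones therefore receive $\psi(\theta_1)$, $\psi(\theta_2)$ and $\psi(\theta_3)$. Hence
$$\psi(\theta_1)+\psi(\theta_2)=x_j-\psi(\theta_3)=\psi(\theta_1+\theta_2).$$
A nonnegative additive function on $[0,1]$ is linear, so $\psi(\theta)=\theta x_j$. ∎

Given $\mu$, choose ordinary profiles $R_\ell\to\mu$ that use only ballots from its support and whose sizes tend to infinity. For $p$ in the support, **CONT** lets us define $\pi^p(\mu)=\lim_\ell\pi^p_{F(R_\ell)}$. Any other sequence of ordinary profiles converging to $\mu$ gives the same limits. Indeed, after dividing terms of $R_\ell$ and adding empty ones, we can interleave the two sequences and apply **CONT**.

**Notation 5.** $\Phi(\mu)=\{x:\pi^p_x=\pi^p(\mu)\text{ for all }p\text{ in the support of }\mu\}$.

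This set is nonempty by compactness, and does not change when $\mu$ is scaled. Also $F(P)\in\Phi(P)$, as the constant sequence shows. We call $x$ *weakly efficient* for a set of ballots if no allocation is strictly better for all of them.

**Lemma 6.**

*(a) If $\mu_\ell\to\mu$, the satisfaction under $\mu_\ell$ of each term with positive limit share tends to its satisfaction under $\mu$. In particular, $x_\ell\in\Phi(\mu_\ell)$ and $x_\ell\to x$ imply $x\in\Phi(\mu)$.*

*(b) Members of $\Phi(\mu)$ are weakly efficient for the support of $\mu$.*

*(c) $\pi^{Kp}(K\mu)=\pi^p(\mu)$ for every split map $K$.*

*(d) If $x$ is positive and $x\in\Phi(\mu)\cap\Phi(\nu)$, then $x\in\Phi(\mu+\nu)$.*

*Proof.* For (a), replace $\mu_\ell$ by an ordinary profile on the same ballots whose shares and satisfactions are within $1/\ell$ of its own. Parts (b) and (c) follow by applying **EFF** and Lemma 5 to $R_\ell$.

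For (d), we first steer the rule towards $x$. Let $P_\ell=R_\ell+[x]$ and $x_\ell=F(P_\ell)$. Since $P_\ell\to\mu$, we have $\pi^p_{x_\ell}\to\pi^p_x$ on the support of $\mu$. Consider
$$Y_\ell=\{y\in\Delta^m:\pi^p_y\ge\pi^p_{x_\ell}\text{ for all }p\text{ in the support of }\mu\}.$$
By (1), this is a nonempty polyhedron whose constraint matrix does not depend on $\ell$. Hoffman's bound [12] says that the distance from a point to such a polyhedron is at most a constant times its largest constraint violation. So the distance from $x$ to $Y_\ell$ tends to 0. Because of the added agent, **EFF** makes $x_\ell$ a point of $Y_\ell$ that is $\ell_1$-nearest to $x$. Hence $x_\ell\to x$. In the same way we obtain ordinary profiles $Q_\ell\to\nu$ with $y_\ell=F(Q_\ell)\to x$.

Next we use clones to make the two outcomes exactly equal. For large $\ell$, both $x_\ell$ and $y_\ell$ are positive. Choose a nonnegative $m\times m$ matrix $\gamma_\ell$ with row sums $x_\ell$, column sums $y_\ell$, and diagonal entries $\min(x_{\ell,j},y_{\ell,j})$. Regard its cells as $m^2$ alternatives. Let $K_\ell$ split each $j$ into the cells of row $j$, and let $L_\ell$ split it into the cells of column $j$, both in proportion to $\gamma_\ell$. By Lemma 5,
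$$F(K_\ell P_\ell)=\gamma_\ell=F(L_\ell Q_\ell).$$

By **REIN**, replicating a profile does not change its outcome. So we may assume that the ratio of the sizes of $P_\ell$ and $Q_\ell$ tends to the ratio of the total masses of $\mu$ and $\nu$. By **REIN** again, $F(K_\ell P_\ell+L_\ell Q_\ell)=\gamma_\ell$. Both $K_\ell$ and $L_\ell$ converge to the split map $K$ that places a vector on the diagonal, and $\gamma_\ell\to Kx$. Part (a) gives $Kx\in\Phi(K(\mu+\nu))$, and (c) finishes the proof. ∎

### 4.2 Marginal Contributions

Let $x$ be positive, and let $B$ be a finite set of ballots untied at $x$. A *balancing* of $B$ is a nonzero $b\in\mathbb R^B_{\ge0}$ for which $\sum_pb_p\mathbf 1_{\sigma_x(p)}$ is constant. Satisfactions are concave, and near $x$ they are affine with gradients $\mathbf 1_{\sigma_x(p)}$. By Gordan's theorem of the alternative, $x$ is weakly efficient for $B$ exactly when $B$ has a balancing.

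A *circuit* is a minimal set that has a balancing. The balancing of a circuit is positive and unique up to scale, and every balancing is a sum of balancings of circuits. Both facts follow by subtracting the largest possible multiple of one balancing from another. Ballots whose demand sets partition $[m]$ form a circuit.

**Lemma 7.** *If $B$ is a circuit at a positive $x$, then $x\in\Phi(\mu)$ for some $\mu$ whose support is exactly $B$.*

*Proof.* Let $\Sigma_\varepsilon$ be the set of profiles on $B$ with total mass 1 and all masses at least $\varepsilon$. The vector $d(\mu)$ with entries $d_p(\mu)=\pi^p(\mu)-\pi^p_x$ is continuous on $\Sigma_\varepsilon$. Kakutani's fixed point theorem gives a $\mu^\varepsilon$ that minimizes $\mu\mapsto\mu\cdot d(\mu^\varepsilon)$ over $\Sigma_\varepsilon$. So every $p$ with $\mu^\varepsilon_p>\varepsilon$ attains the smallest entry of $d(\mu^\varepsilon)$. That entry is at most 0, since $x$ is weakly efficient for $B$.

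Let $\mu$ be a limit point of $\mu^\varepsilon$ as $\varepsilon\to0$. By Lemma 6(a), $d_p(\mu)$ has one common nonpositive value on the support of $\mu$. By Lemma 6(b) this value is 0, so $x\in\Phi(\mu)$. Then $x$ is weakly efficient for the support, which by minimality is all of $B$. ∎

A property holds for *generic* points if it fails only on a meagre set, meaning a countable union of nowhere dense sets. We use three standard facts [15].

- Countably many generic properties hold simultaneously on a dense set.
- Preimages of meagre sets under affine surjections are meagre.
- (Kuratowski–Ulam.) If a property holds for generic pairs $(y,z)$, then for generic $y$ it holds for generic $z$.

**Definition 6.** For a nonempty proper $S\subset[m]$, a ballot $q$ is *pure on $S$* at a positive $x$ if $q>x$ on $S$ and $q=0$ on $\bar S$.

Such a ballot is untied and has demand set $S$. There is always one with rational coordinates.

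**Lemma 8.** *Let $B\subset\Delta^m$ be countable and contain all rational ballots. A generic $x$ is positive, leaves every ballot of $B$ untied, and admits weights $w_x:B\to(0,\infty)$, unique up to a common factor, such that for all $\mu$ supported in $B$,*
$$x\in\Phi(\mu)\iff\sum_p\mu_p\,w_x(p)\,\mathbf 1_{\sigma_x(p)}\text{ is constant.}$$

*Proof. Step 1: the exceptional set.* Let $B'\subset B$ be finite and contain $e_1,\dots,e_m$. Let $\Omega$ be the set of positive mass vectors on $B'$ with sum 1. Since $\pi^{e_j}_x=x_j$, the restriction of $\Phi$ to $\Omega$ is a continuous function $h:\Omega\to\Delta^m$. Its fibres over positive allocations are convex, by Lemma 6(d).

We claim that $h(D)$ is nowhere dense for every closed simplex $D\subset\Omega$ of dimension at most $m-2$. This is clear for $m=2$. For $m\ge3$, identify $D$ with a subset of $\mathbb R^{m-2}$. Suppose that the compact set $h(D)$ contains a closed ball of positive allocations, with centre $c$. The radius vectors $z$ of this ball form a sphere of dimension $m-2$.

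The sets $D(z)=D\cap h^{-1}(c+z)$ and $D(-z)$ are nonempty, compact, convex and disjoint. Hence
$$N(z)=\Big\{v\in\mathbb R^{m-2}:\min_{a\in D(z)}v\cdot a>\max_{a\in D(-z)}v\cdot a\Big\}$$
is nonempty. It is a convex cone that omits 0, and $N(-z)=-N(z)$. By compactness, each $v\in N(z)$ also lies in $N(z')$ for all $z'$ near $z$. A partition of unity therefore gives a continuous selection $v(z)\in N(z)$. Then $v(z)-v(-z)\in N(z)$ defines a continuous odd map from the $(m-2)$-sphere to $\mathbb R^{m-2}$ without a zero. This contradicts the Borsuk–Ulam theorem and proves the claim.

There are countably many sets $B'$, and countably many such simplices $D$ with rational vertices. So a generic $x$ lies in none of their images $h(D)$, is positive, and has no ties with $B$. Fix such an $x$.

*Step 2: the weights.* Take $B'$ as above, large enough that every nonempty proper subset of $[m]$ occurs as a demand set. Let $C\subset\mathbb R^{B'}$ be the convex cone of profiles $\mu$ with $x\in\Phi(\mu)$. Each $p\in B'$ forms a circuit with $\{e_j:j\notin\sigma_x(p)\}$. So $C$ contains a positive vector, by Lemma 7. Consequently the codimension of $h^{-1}(x)$ in $\Omega$ equals the dimension of
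$$V=\mathbb R^{B'}/\operatorname{span}C.$$

We have $\dim V\ge m-1$. Otherwise a small simplex of dimension $\dim V\le m-2$ would cross $h^{-1}(x)$ transversally at a relative interior point. It would still meet $h^{-1}(x)$ after its vertices were moved to nearby rational points, contrary to the choice of $x$.

Write $\langle p\rangle\in V$ for the class of $[p]$. Lemma 7, applied to the unit vectors, gives $s_j>0$ such that the vectors $z_j=s_j\langle e_j\rangle$ sum to 0. For $p$ with demand set $\sigma$, the same lemma gives
$$\langle p\rangle=-\sum_{j\notin\sigma}c_jz_j\qquad\text{with all }c_j>0.$$
So the $z_j$ span $V$. As $\dim V\ge m-1$, their only linear relations are the multiples of $\sum_jz_j=0$.

Now take $q\in B'$ with demand set $\bar\sigma$, and write likewise $\langle q\rangle=-\sum_{j\in\sigma}c'_jz_j$. The pair $\{p,q\}$ is a circuit, so $\langle p\rangle+a\langle q\rangle=0$ for some $a>0$. This is a relation among the $z_j$, so all the $c_j$ equal one number, which we call $w_x(p)$. Thus $\langle p\rangle=w_x(p)\sum_{j\in\sigma}z_j$. Every $\mu\in C$ satisfies $\sum_p\mu_p\langle p\rangle=0$, which proves the forward implication.

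Conversely, let $b$ be the balancing of a circuit in $B'$. By the forward implication, the profile from Lemma 7 has masses proportional to $b_p/w_x(p)$. Every balancing is a sum of balancings of circuits, so Lemma 6(d) gives the backward implication.

The circuits with unit vectors used above determine the weights up to a common factor. After normalizing $w_x(e_1)=1$, the weights obtained from different sets $B'$ therefore agree. ∎

### 4.3 Weights Depend Only on the State

Suppose that $S_1,\dots,S_k$ partition $[m]$ and that $q^i$ is pure on $S_i$ at $x$. Some split map sends each $e_i\in\Delta^k$ to $q^i$, and $\pi^{q^i}_x=x(S_i)$. By Lemma 6(c),

$$x\in\Phi\Big(\sum_ia_i[q^i]\Big)\iff\big(x(S_1),\dots,x(S_k)\big)\in\Phi\Big(\sum_ia_i[e_i]\Big).\tag{3}$$

Taking $k=2$ shows that, in Lemma 8, ballots that are pure on the same set have equal weights. We next compare an arbitrary ballot with a pure one.

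**Lemma 9.** *For each $r\in[0,1)$ there is a positive function $\omega_r$, defined at all but countably many points of $(0,1-r)$ and continuous on its domain, with the following property. For any $m$, $B$ and $x$ as in Lemma 8, if $p\in B$ has demand set $\sigma$ and state $(r,t)$, and $q\in B$ is pure on $\bar\sigma$, then*
$$w_x(p)=\omega_r(t)\,w_x(q).$$

*Proof.* Let $p$ be any ballot, and $\sigma$ a nonempty proper set on which $p$ is positive. Put $r=p(\bar\sigma)$. Call a ballot $q$ an *opponent* if $q=0$ on $\sigma$ and $q>p$ on $\bar\sigma$. The opponents form a nonempty convex set.

By the triangle inequality, the satisfactions of $p$ and an opponent $q$ sum to at most $1+r$. The segment between the two ballots realizes all pairs $(r+t,1-t)$ with $0\le t\le1-r$. A feasible pair with a smaller sum has both entries below 1, so one of these pairs strictly dominates it. By Lemma 6(b), the satisfactions under $[p]+a[q]$ are therefore $(r+\tau_q(a),\,1-\tau_q(a))$ for some $\tau_q(a)\in[0,1-r]$.

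By Lemma 6(a), $\tau_q$ is continuous on $(0,\infty)$, with limits $1-r$ at $0$ and $0$ at $\infty$. Inner points of the segment are positive, so by Lemma 6(d) each value in $(0,1-r)$ is taken on an interval. It follows that $\tau_q$ is nonincreasing.

*The function does not depend on the opponent.* Let $q,q'$ be opponents, and put $\delta=1-|q\cap q'|$. Consider the open set of allocations with $0<x<p$ on $\sigma$ and $p<x<\min(q,q')$ on $\bar\sigma$. On this set $x(\sigma)$ ranges over $(\delta,1-r)$, and both opponents are pure on $\bar\sigma$. Apply Lemma 8 to a set containing $p,q,q'$. For generic $x$ in the open set,
$$\tau_q(a)=x(\sigma)\iff w_x(p)=a\,w_x(q)\iff w_x(p)=a\,w_x(q')\iff\tau_{q'}(a)=x(\sigma).$$
The two monotone functions thus share their level sets for a dense set of values in $(\delta,1-r)$. Hence $\max(\tau_q,\delta)=\max(\tau_{q'},\delta)$. Subdividing the segment from $q$ to $q'$ gives the same identity with any positive number in place of $\delta$. So $\tau_q=\tau_{q'}$.

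*The function depends only on $r$.* We use Lemma 6(c). If $r=0$, then $(p,q)$ is the image of $(e_1,e_2)$ under a split map. If $r>0$, we compare with the ballot $(1-r,r,0)$, the set $\{1\}$, and the opponents $(0,1-\eta,\eta)$ for small $\eta>0$.

- If $p$ has a zero coordinate, it is the image of $(1-r,r,0)$ under a split map with positive proportions that splits the first alternative into $\sigma$. This map sends opponents to opponents.
- If $p$ is positive, then $p$ and one of its opponents are images of $(1-r,r)$ and $(0,1)$. That pair also splits into $(1-r,r,0)$ and $(0,1,0)$. Let $\eta\to0$ and use Lemma 6(a).

Define $\omega_r(t)$ as the point at which this common function takes the value $t$, whenever that point is unique. This excludes countably many $t$, and $\omega_r$ is continuous on its domain. In the situation of the statement, $q$ is an opponent, and $\tau_q(a)=t$ holds exactly for $a=w_x(p)/w_x(q)$. ∎

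**Proposition 10.** *For each $r\in[0,1)$ there is a set $G_r\subseteq(0,1-r)$ with meagre complement in that interval, and a continuous function $g_r:G_r\to(0,\infty)$, with the following property. For every $m$ and $B$ as in Lemma 8 and generic $x$, the weights can be normalized so that every $p\in B$, with state $(r,t)$, has $t\in G_r$ and $w_x(p)=g_r(t)$.*

*Proof.* We first put the pure ballots on a common scale. Let $s,t>0$ with $s+t<1$. Consider the mass vectors $a$ with $(s,t,1-s-t)\in\Phi(\sum_{j\le3}a_j[e_j])$. They are positive by Lemma 6(b). If they form a single ray, define $\rho(s,t)=a_2/a_1$. By Lemma 6(a), $\rho$ is continuous on its domain.

Let $q,q'\in B$ be pure on disjoint sets $S,S'$ whose union is not $[m]$. By (3) with $k=3$ and Lemma 8,
$$w_x(q)/w_x(q')=\rho\big(x(S),x(S')\big).\tag{4}$$
Applying this to three unit vectors with $m=4$ gives
$$\rho(s,t)=\rho(s,c)/\rho(t,c)\qquad\text{for generic positive }(s,t,c)\text{ with }s+t+c<1.$$

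By Kuratowski–Ulam, we can choose $c_1>c_2>\cdots\to0$ so that, with $c=c_k$, this identity holds for generic $(s,t)$ with $s+t<1-c_k$. The quotient $\rho(\cdot,c_k)/\rho(\cdot,c_{k+1})$ then takes equal values at $s$ and $t$ for generic such pairs. Fixing arbitrarily small generic $t$ shows that the quotient is constant on $(0,1-c_k)$, outside a meagre set.

After rescaling, the functions $\rho(\cdot,c_k)$ therefore combine into one positive function $g$. It is defined on $(0,1)$ outside a meagre set and is continuous on its domain. It satisfies $\rho(s,t)=g(s)/g(t)$ for generic $(s,t)$.

For $m\ge3$ and generic $x$, equation (4) now lets us normalize the weights so that $w_x(q)=g(x(S))$ whenever $q$ is pure on $S$ and $|S|\le m-2$. The case $m=4$, $|S|=2$, together with Lemma 9, shows that $\omega_0(t)=g(t)/g(1-t)$ for generic $t$. By Lemma 9 again, the formula $w_x(q)=g(x(S))$ extends to $|S|=m-1$ and to $m=2$.

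Finally, set $g_r(t)=\omega_r(t)\,g(1-t)$ on the set $G_r$ where both factors are defined, and apply Lemma 9. ∎

### 4.4 Inequality Aversion

So far an agent's weight may depend on $r$ and $t$ separately. To link the two, we use allocations at which a ballot has two different states. These are not generic, so we first extend one direction of the MRS condition to them.

**Lemma 11.** *Let $x$ be positive. Let $p^1,\dots,p^k\ne x$ be ballots with demand sets $\sigma_i$ at $x$, whose states $(r_i,t_i)$ satisfy $t_i\in G_{r_i}$. If $b\ge0$ is nonzero and $\sum_ib_i\mathbf 1_{\sigma_i}$ is constant, then*
$$x\in\Phi\Big(\sum_i\frac{b_i}{g_{r_i}(t_i)}[p^i]\Big).$$

*Proof.* Let $\hat p^i$ equal $\frac{1-r_i}{t_i}x$ on $\sigma_i$ and $\frac{r_i}{1-t_i}x$ elsewhere. Since $r_i+t_i<1$, for every $\eta\in(0,1)$ the ballot $(1-\eta)p^i+\eta\hat p^i$ is untied at $x$, with demand set $\sigma_i$ and the same $r_i$.

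Choose $x^\eta$ within distance $\eta$ of $x$, generic for these ballots, and close enough to preserve their demand sets. By Lemma 8 and Proposition 10, $x^\eta$ is chosen when they have masses $b_i/g_{r_i}(x^\eta(\sigma_i))$. Let $\eta\to0$, and use the continuity of $g_{r_i}$ and Lemma 6(a). ∎

The next lemma is the step that produces a Thiele rule. If the weights failed to decrease with satisfaction, some profile that is symmetric in two alternatives would have an asymmetric outcome.

**Lemma 12.** *There is an $f\in\mathcal F$ such that $f'_+(r+t)\le g_r(t)\le f'_-(r+t)$ for all $r\in[0,1)$ and $t\in G_r$.*

*Proof.* Let $0<\kappa<u<u'<1$ with $u'-u<\frac14$. Let $r,r'\in\{0,\kappa\}$ satisfy $u-r\in G_r$ and $u'-r'\in G_{r'}$. We claim that
$$w:=g_r(u-r)\;>\;w':=g_{r'}(u'-r').\tag{5}$$

Write $\kappa=\kappa_1+\kappa_2$ with $\kappa_1,\kappa_2\in G_0$. For small $\alpha>0$, put $\beta=\alpha+u'-u<\frac12$ and
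$$\begin{aligned}
x&=(\alpha,\ \beta,\ u-\kappa-\alpha,\ \kappa_1,\ \kappa_2,\ 1-u-\beta),\\
p&=(\alpha+\beta,\ 0,\ x_3+x_6,\ \kappa_1,\ \kappa_2,\ 0),\\
p'&=(0,\ \alpha+\beta,\ x_3+x_6,\ \kappa_1,\ \kappa_2,\ 0).
\end{aligned}$$
The allocation $x$ is positive, and $\pi^p_x=u$, $\pi^{p'}_x=u'$. Choose $\alpha$ generic, so that $x_3,x_6,\alpha+\beta\in G_0$ and $\alpha\in G_{1-c}$ for every rational $c\in(\alpha,1)$.

The ballot $p$ has the demand set $\{1,3\}$ with state $(\kappa,u-\kappa)$, and the demand set $\{1,3,4,5\}$ with state $(0,u)$. Select the one with state $(r,u-r)$. For $p'$, select whichever of $\{2,3\}$ and $\{2,3,4,5\}$ has state $(r',u'-r')$.

We also use the following ballots, each invariant under swapping alternatives 1 and 2.

- The ballot $q$ with $q_1=q_2=c$ and the other coordinates proportional to those of $x$, where $c$ is rational and $\frac{\alpha+\beta}2<c<\beta$. It has demand set $\{1\}$ and state $(1-c,\alpha)$.
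- The ballot $(\frac12,\frac12,0,0,0,0)$, with demand set $\{1,2\}$ and state $(0,\alpha+\beta)$.
- The ballots $e_j$ for $j=3,\dots,6$, with demand sets $\{j\}$ and states $(0,x_j)$.

Suppose that $w\le w'$. In Lemma 11, give $p$, $p'$ and $q$ the coefficients $w$, $w'$ and $w'-w$. The first two coordinates of $\sum_i b_i\mathbf 1_{\sigma_i}$ are then equal. So the other five ballots can be given nonnegative coefficients that make this vector constant.

We obtain a profile $\mu$ with $x\in\Phi(\mu)$ in which $p$ and $p'$ both have mass 1. Swapping alternatives 1 and 2 preserves $\mu$ and exchanges $p$ with $p'$. Lemma 6(c) gives $u=\pi^p(\mu)=\pi^{p'}(\mu)=u'$, a contradiction. This proves (5).

Taking $r=r'=0$ and chaining short steps shows that $g_0$ is strictly decreasing on the dense set $G_0$. Extend it monotonically to $(0,1)$, and set $f(u)=-\int_u^1g_0$. Then $f\in\mathcal F$, and the one-sided derivatives of $f$ are the one-sided limits of $g_0$. This proves the lemma for $r=0$.

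For $r>0$, apply (5) with $\kappa=r$. It gives $g_0(s)>g_r(t)$ for $s\in G_0$ slightly below $r+t$, and $g_r(t)>g_0(s)$ for $s\in G_0$ slightly above $r+t$. Let $s\to r+t$. ∎

### 4.5 Proof of Theorem 4

We show that $\Phi=T_f$ for the function of Lemma 12. Each of $\Phi(\mu)$ and $T_f(\mu)$ consists of all allocations that give one particular vector of satisfactions. It therefore suffices to show that they intersect.

First suppose that all ballots of $\mu$ are positive, and let $y\in T_f(\mu)$. Then $y$ is positive. Indeed, if $y_j=0$, take a ballot $p$ in the support and an alternative $k$ with $y_k>p_k$. Moving a little from $k$ to $j$ would harm nobody and benefit $p$.

Write $\mu=\sum_ia_i[p^i]$, with $a_i>0$ and with $\sigma_i,w_i$ as in Proposition 2. A term with $w_i=0$ or $\sigma_i\in\{\emptyset,[m]\}$ has $p^i=y$ and contributes a constant vector. Since $y\in\Phi([y])$, Lemma 6(d) lets us discard these terms. If none remain, we are done.

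Consider a remaining term. The ballots that are untied at $y$ with demand set $\sigma_i$ attain every satisfaction in $[y(\sigma_i),1)$. Mixing any one of them into $p^i$ gives another such ballot, and satisfaction is affine along the mixture. As $p^i$ is positive, $\pi^{p^i}_y>y(\sigma_i)$. So we can choose untied ballots $p^i_\ell\to p^i$ with demand set $\sigma_i$ whose satisfactions at $y$ approach $\pi^{p^i}_y$ strictly from the left, if $w_i$ is the left derivative. Otherwise $p^i\ne y$, and we let them approach strictly from the right.

Choose $y_\ell\to y$ with $y_\ell$ generic for the ballots $p^i_\ell$, and so close to $y$ that their demand sets and these strict inequalities persist. Let $w_{i,\ell}$ be the weight of $p^i_\ell$ at $y_\ell$ given by Proposition 10. By Lemma 12, $w_{i,\ell}\to w_i>0$. The vector $\sum_ia_iw_i\mathbf 1_{\sigma_i}$ is constant, so Lemma 8 gives
$$y_\ell\in\Phi\Big(\sum_i\frac{a_iw_i}{w_{i,\ell}}[p^i_\ell]\Big).$$
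These profiles converge to $\mu$, and hence $y\in\Phi(\mu)$.

For a general $\mu$, choose profiles $\mu_\ell\to\mu$ with positive ballots, and allocations $y_\ell\in T_f(\mu_\ell)=\Phi(\mu_\ell)$. By Lemmas 1 and 6(a), any limit point of $y_\ell$ lies in $T_f(\mu)\cap\Phi(\mu)$. Thus $\Phi=T_f$, and in particular $F(P)\in T_f(P)$ for every ordinary profile $P$.

For uniqueness, suppose that $F$ is also a CTR for $\tilde f$. Applying Lemma 1 to the profiles $R_\ell$ gives $T_{\tilde f}=\Phi=T_f$. By (2), $f'(s)/f'(t)=\tilde f'(s)/\tilde f'(t)$ whenever $s+t<1$ and the derivatives exist. Taking $t$ arbitrarily small shows that $\tilde f'$ is a constant multiple of $f'$ outside a countable set. Integrating gives the claim. ∎

## 5 Proportionality, Welfare and Equality

Theorem 4 turns statements about CTRs into statements about all rules that satisfy the five axioms.

### 5.1 The Nash Product Rule

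The computations in the next proof are those of [16].

**Corollary 13.** *Let $F$ satisfy the five axioms. Then **PROP**, **AFS**, and being a CTR for $f=\ln$ are equivalent properties of $F$. Moreover, $F$ satisfies **PAR** and violates both **SP** and **CS**.*

*Proof.* Under **PROP**, passing to limits gives $\Phi(\sum_jx_j[e_j])=\{x\}$ for every positive $x$. By (2), $sf'(s)=tf'(t)$ whenever $s+t<1$ and the derivatives exist. So $f$ is a positive affine transformation of $\ln$. The Nash rule satisfies **AFS** [16, Theorem 9], and **AFS** implies **PROP**.

If an agent with ballot $p$ strictly preferred $F(P)$ to $F(P+[p])$, then $F(P)$ would have the higher objective value for $P+[p]$. This gives **PAR**.

For the ballots $(\frac12,\frac12)$ and $(0,1)$, strict concavity gives both agents satisfaction $\frac34$. The first agent obtains her ideal allocation by reporting $(1,0)$, so **SP** fails.

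Finally, **CS** implies **PROP**, and hence $f=\ln$. Take three agents with ballot $(1,0,0)$, three with $(\frac12,\frac12,0)$, and four with $(0,0,1)$ [16, Example 4]. The Nash rule gives everyone satisfaction $\frac12$. The first six agents can afford $(0.55,0.05,0)$, which gives each of them $0.55$. ∎

### 5.2 Constant Inequality Aversion

The Inequality Aversion of a twice differentiable $f$ is $-tf''(t)/f'(t)$. It equals a constant $\lambda$ exactly when $f'(t)$ is proportional to $t^{-\lambda}$.

**Definition 7.** A rule is *independent of outsiders* if, on single-minded profiles, the ratio $x_j:x_k$ does not change when supporters of a third alternative join. That is, the outcomes $x,x'$ before and after satisfy $x_jx'_k=x_kx'_j$.

**Corollary 14.** *A rule satisfying the five axioms is independent of outsiders if and only if it is a CTR with constant Inequality Aversion $\lambda\in(0,\infty)$.*

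*Proof.* On a single-minded profile in which alternative $j$ has $n_j$ supporters, such a CTR allocates in proportion to $n_j^{1/\lambda}$. So it is independent of outsiders.

Conversely, independence passes to fractional profiles with positive masses by taking limits. Let $(s,t,1-s-t)$ be positive, and let $a$ be masses on the unit vectors that produce it. Increase $a_3$ to infinity. The outcome moves continuously to $e_3$, so its first two coordinates pass through $(cs,ct)$ for every $c\in(0,1]$. By (2),
$$f'(cs)/f'(ct)=f'(s)/f'(t)$$
whenever these derivatives exist. By right-continuity, the identity holds for $f'_+$ without exception.

Thus $\psi(c)=f'_+(cs)/f'_+(s)$ does not depend on $s\in(0,1)$. The function $\psi$ is multiplicative and strictly decreasing, so $\psi(c)=c^{-\lambda}$ for some $\lambda>0$. ∎

### 5.3 Welfare Loss and Egalitarian Loss

Following [16], $\mathbf{WL}$ is the fraction of the optimal total satisfaction that an allocation loses. Likewise, $\mathbf{EL}$ is the fraction of the optimal minimum satisfaction that it loses. By concavity, the midpoint of a utilitarian and an egalitarian optimum has both losses at most $\frac12$. No rule satisfying the five axioms comes close to this.

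**Corollary 15.** *Let $F$ satisfy the five axioms, and let $k\ge2$ be an integer. On some single-minded profile with at most $k^2+k$ agents, the outcome of $F$ has $\max(\mathbf{WL},\mathbf{EL})\ge1-2/k$.*

*Proof.* We use two profiles, in which each group and each lone agent supports a separate alternative.

- The first has $k$ groups of $k$ agents, and one lone agent. The lone agent receives some amount $z$, and each group receives $(1-z)/k$.
- The second has one group of $k$ agents, and $k^2$ lone agents. The group receives some amount $y$, and each lone agent receives $(1-y)/k^2$.

Suppose that $z>1/k^2$ and $y>1/k$. Optimality in the two profiles and strict concavity give
$$kf'_+\Big(\frac{1-z}k\Big)\le f'_-(z)<f'_+\Big(\frac{1-y}{k^2}\Big)\le kf'_-(y)<kf'_+\Big(\frac{1-z}k\Big),$$
a contradiction.

If $z\le1/k^2$, then $\mathbf{EL}\ge1-2/k$ in the first profile, where the egalitarian optimum is $1/(k+1)$. If $y\le1/k$, then total satisfaction in the second profile is at most 2, while the optimum is $k$. ∎

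## 6 Discussion

A planner who accepts the five axioms has only to choose a concave function, and a tie-breaking that affects nobody's satisfaction. If she also accepts independence of outsiders, the function reduces to the single number $\lambda$. The continuum studied by Wagner and Meir is then the complete list of her options.

Among symmetric rules, none of the other four axioms can be dropped.

- The mean satisfies all but **EFF** [7].
- The utilitarian rule, with the tie-breaking of Proposition 3, satisfies all but **CONT**. Its outcome jumps when the sizes of two single-minded blocs cross.
- Using $f=\ln$ for even $m$ and $f(t)=\sqrt t$ for odd $m$, with the same tie-breaking, satisfies all but **IC**.
- For **REIN**, let $\xi(P)$ be the average of $|x^i\cap x^k|\,(1-|x^i\cap x^k|)$ over all $n^2$ pairs of agents. On the profile $P$, use $f(t)=\ln t+\xi(P)\,t$. Since $\xi$ is continuous and invariant under split maps, the proofs in Section 3 give the other four axioms. The rule satisfies **PROP**, because $\xi$ vanishes on single-minded profiles. With two ballots $(1,0)$ and one ballot $(\frac14,\frac34)$, it gives the first alternative more than the Nash amount $\frac56$. By Corollary 13, it violates **REIN**.

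The proof also shows where core stability is lost. Suppose a positive allocation satisfies the MRS condition with weights $g_r(t)=1/t$, which ignore the satiated part of satisfaction. Then the personal prices $\mathbf 1_{\sigma_i}/(nt_i)$ make it a Lindahl equilibrium [8], and hence core-stable. These weights have the form permitted by Proposition 10. They are excluded only by the symmetry argument of Lemma 12, which rests on the rule being single-valued.

Two questions remain open. Our continuity axiom excludes the utilitarian and egalitarian endpoints of the continuum, and we do not know a characterization that includes them. Our proof also varies the number of alternatives, so it does not classify the efficient and reinforcing rules for one fixed $m$.
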